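# A Harnack-type inequality for convex-valued hybrid mappings and residual bounds for inertial splitting without Condition (A)

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $T$ be a hybrid multivalued mapping with closed bounded convex values, defined on a convex subset of a real Hilbert space. We prove that $\operatorname{diam}Tq\le K\operatorname{diam}Tp$ for all fixed points $p,q$, where $K$ is an absolute constant. Thus Condition (A) either holds or fails by a comparable amount at every fixed point. We also show that $\|a-p\|^2\le\|x-p\|^2+K\delta(\delta+\|a-x\|)$ whenever $p\in Tp$, $a\in Tx$ and $\delta=\operatorname{diam}Tp$. Both results extend to $\lambda$-hybrid mappings with $0<\lambda\le1$, with $K$ depending on $\lambda$. Both fail for nonexpansive mappings, and for hybrid mappings with nonconvex values. When $T$ and a monotone inclusion have a common solution, we deduce asymptotic residual bounds of order $\delta$ for an inertial forward–backward method (in mean square) and for a relaxed shrinking projection method.

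**Keywords** Hybrid multivalued mapping · Endpoint · Harnack inequality · Inertial method · Shrinking projection method

**Mathematics Subject Classification** 47H04 · 47H09 · 47H10 · 47J25

## 1 Introduction

Throughout, $H$ is a real Hilbert space and $C$ is a nonempty convex subset of $H$. We write $CB(H)$ for the nonempty closed bounded subsets of $H$, and $CBC(H)$ for those which are also convex. With $d(x,U)=\inf_{u\in U}\|x-u\|$, the Hausdorff distance of $U,V\in CB(H)$ is

$$H(U,V)=\max\Big\{\sup_{u\in U}d(u,V),\ \sup_{v\in V}d(v,U)\Big\}.$$

A point $p$ is a *fixed point* of $T:C\to CB(H)$ if $p\in Tp$, and an *endpoint* if $Tp=\{p\}$. The set of fixed points is $F(T)$. We put

$$D(x)=\sup_{a\in Tx}\|a-x\|,$$

so that $D(p)\le\operatorname{diam}Tp\le2D(p)$ for $p\in F(T)$.

Single-valued nonspreading mappings were introduced by Kohsaka and Takahashi (2008), and hybrid mappings by Takahashi (2010). Aoyama et al. (2010) placed both classes in a one-parameter family with the nonexpansive mappings. Cholamjiak and Cholamjiak (2016) called a multivalued mapping *hybrid* if

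$$3H(Tx,Ty)^2\le\|x-y\|^2+d(y,Tx)^2+d(x,Ty)^2\tag{1.1}$$

for all $x,y\in C$. More generally, for $\lambda\in[0,1]$ we call $T$ *$\lambda$-hybrid* if

$$(1+\lambda)H(Tx,Ty)^2\le(1-\lambda)\|x-y\|^2+\lambda d(y,Tx)^2+\lambda d(x,Ty)^2\tag{1.2}$$

for all $x,y\in C$. See Hacıoğlu and Karakaya (2016) and Lerkchaiyaphum and Phuengrattana (2017) for such classes. The value $\lambda=0$ gives the nonexpansive mappings, and $\lambda=1/2$ gives (1.1).

Let $A:H\to H$ be $\alpha$-inverse strongly monotone and $B:H\to2^H$ maximal monotone. To find a point of $S=(A+B)^{-1}(0)\cap F(T)$, Cholamjiak et al. (2018) used the inertial step of Alvarez and Attouch (2001) in the scheme

$$\begin{cases}y_n=x_n+\theta_n(x_n-x_{n-1}),\\ z_n=\alpha_ny_n+(1-\alpha_n)w_n,\quad w_n\in Ty_n,\\ v_n=\beta_nz_n+(1-\beta_n)(I+r_nB)^{-1}(I-r_nA)z_n.\end{cases}\tag{1.3}$$

They proved weak convergence when $x_{n+1}=v_n$, and strong convergence for a version based on the shrinking projection method of Takahashi et al. (2008). Their theorems assume

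**Condition (A)** $\|x-p\|=d(x,Tp)$ for all $x\in H$ and $p\in F(T)$.

Taking $x\in Tp$ shows that Condition (A) means that every fixed point is an endpoint. This suggests two questions. *Can a hybrid mapping satisfy the condition, exactly or nearly, at one fixed point and violate it badly at another? What happens to (1.3) when the condition holds only approximately?*

The closest results that we know concern exact endpoints. For a multivalued contraction, an endpoint is the only fixed point (see Rus 2003). Panyanak (2015) derived the existence of endpoints of nonexpansive mappings from that of approximate endpoints. Hacıoğlu and Karakaya (2016, Proposition 3.1) showed that Condition (A) is automatic when a hybrid inequality is imposed on all selections. Proposition 3.3 of their preprint states the same for a Hausdorff metric class containing (1.2), but a constant mapping whose value is a segment shows that this cannot hold as stated. Without Condition (A), the usual estimate is

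$$\|a-p\|\le\|x-p\|+D(p),\qquad a\in Tx,\ p\in F(T).$$

After squaring, its error term $2D(p)\|x-p\|$ grows with the distance from $p$.

In this work, we answer both questions for mappings with closed bounded convex values and $0<\lambda\le1$. We remove the factor $\|x-p\|$ from the error (Theorem 3.2). We prove the Harnack-type inequality

$$\sup_{p\in F(T)}D(p)\le K(\lambda)\inf_{p\in F(T)}D(p)$$

whenever $F(T)\ne\emptyset$, however large $F(T)$ may be (Theorem 3.3). No compactness or continuity is assumed. We then draw consequences for the shape of $F(T)$, find the best constant for diameters on the real line, and bound the residuals of (1.3) for arbitrary selections.

The main argument uses intermediate points. If $Tp$ has positive width in the direction of $x-p$, then (1.2) forces the values of $T$ to lag behind their arguments along the segment from $p$ to $x$. After finitely many well-separated scales, the entire value lags behind. This is incompatible with $Tx$ containing a point as far from $p$ as $x$ is.

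## 2 Preliminaries and lemmas

We use the identity

$$\|(1-\mu)x+\mu y\|^2=(1-\mu)\|x\|^2+\mu\|y\|^2-\mu(1-\mu)\|x-y\|^2,\tag{2.1}$$

and the fact that, for nonnegative numbers,

$$X^2\le PX+P'\quad\Longrightarrow\quad X\le P+\sqrt{P'}.\tag{2.2}$$

For $A$ and $B$ as above, write $G_r=(I+rB)^{-1}(I-rA)$. The fixed points of $G_r$ are the zeros of $A+B$. The first lemma is known.

**Lemma 2.1** *Let $0<s\le r<2\alpha$. Then $G_r$ is nonexpansive, and for $z\in H$ and $p\in(A+B)^{-1}(0)$:*

(i) $\|G_rz-p\|^2\le\|z-p\|^2-\big(1-\frac r{2\alpha}\big)\|G_rz-z\|^2$;

(ii) (López et al. 2012) $\|z-G_sz\|\le2\|z-G_rz\|$.

*Proof* We recall the proof of nonexpansiveness and (i). Put $e=(z-G_rz)-(z'-G_rz')$ and $g=r(Az-Az')$. Since the resolvent is firmly nonexpansive,

$$\|G_rz-G_rz'\|^2\le\|z-z'\|^2-\Big(\frac{2\alpha}r-1\Big)\|g\|^2-\|e-g\|^2\le\|z-z'\|^2-\Big(1-\frac r{2\alpha}\Big)\|e\|^2.\qquad\square$$

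In the next two lemmas, $T:C\to CBC(H)$ is $\lambda$-hybrid with $0<\lambda\le1$, and $u$ is a fixed unit vector. Set

$$\gamma^+(x)=\sup_{a\in Tx}\langle a-x,u\rangle,\qquad\gamma^-(x)=\inf_{a\in Tx}\langle a-x,u\rangle,\qquad\omega(x)=\gamma^+(x)-\gamma^-(x).$$

Thus $\omega(x)$ is the width of $Tx$ in the direction $u$. We also set

$$\Gamma(x,y)=2D(x)D(y)+D(x)^2.$$

**Lemma 2.2** *Let $x\in C$ and $y=x+\tau u\in C$ with $\tau>0$. Then:*

(i) $H(Tx,Ty)^2\le\tau^2-2\lambda\tau\omega(x)+\Gamma(x,y)$;

(ii) $\gamma^\pm(y)\le\gamma^\pm(x)-\lambda\omega(x)+\Gamma(x,y)/(2\tau)$.

*Proof* Let $h=H(Tx,Ty)$ and $\xi,\xi'\in Tx-x$. Let $y+\zeta$ be the point of $Ty$ nearest to $x+\xi$, so that $\|\tau u+\zeta-\xi\|\le h$. Then

$$\begin{aligned}d(x,Ty)^2&\le\|\tau u+\zeta\|^2=\|\tau u+\zeta-\xi\|^2+2\langle\tau u+\zeta,\xi\rangle-\|\xi\|^2\\&\le h^2+2\tau\langle u,\xi\rangle+2D(x)D(y),\\ d(y,Tx)^2&\le\|\tau u-\xi'\|^2\le\tau^2-2\tau\langle u,\xi'\rangle+D(x)^2.\end{aligned}$$

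Substitution in (1.2) gives

$$h^2\le\tau^2-2\lambda\tau\langle u,\xi'-\xi\rangle+\lambda\Gamma(x,y).$$

Optimizing over $\xi,\xi'$ proves (i).

The suprema of $\langle\cdot,u\rangle$ over $Tx$ and $Ty$ differ by at most $h$, and so do the infima. Hence

$$h^2\ge\big(\tau+\gamma^\pm(y)-\gamma^\pm(x)\big)^2\ge\tau^2+2\tau\big(\gamma^\pm(y)-\gamma^\pm(x)\big),$$

and (ii) follows from (i). □

**Lemma 2.3** *Let $p\in F(T)$ and $y=p+su\in C$ with $s\ge0$. Put $E=2s\omega(p)+2D(p)D(y)$. Then $H(Ty,Tp)\le s$, and every $b\in Ty$ satisfies:*

(i) $\|b-p\|^2\le s^2+E$;

(ii) $\lambda(\operatorname{diam}Ty)^2\le8E+4(s^2-\|b-p\|^2)$.

*Proof* Translate so that $p=0$. Put $h=H(Ty,T0)$, $m=d(0,Ty)$ and $M=\sup_{b\in Ty}\|b\|$. Since $d(y,T0)\le s$, (1.2) gives

$$(1+\lambda)h^2\le s^2+\lambda m^2.\tag{2.3}$$

As $m\le h$, we get $h\le s$.

Given $b\in Ty$, choose $\xi\in T0$ with $\|b-\xi\|\le h$. Since $0\in T0$, we have $\langle u,\xi\rangle\le\omega(0)$. Therefore

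$$\|b\|^2\le h^2+2\langle b,\xi\rangle=h^2+2s\langle u,\xi\rangle+2\langle b-y,\xi\rangle\le h^2+E.$$

This proves (i). It also gives $h^2\ge M^2-E$, so (2.3) yields

$$\lambda(M^2-m^2)\le(1+\lambda)E+s^2-M^2\le2E+s^2-\|b\|^2.$$

The midpoint of two points of $Ty$ lies in $Ty$. By (2.1), $(\operatorname{diam}Ty)^2\le4(M^2-m^2)$, and (ii) follows. □

## 3 Main results

We first prove the estimate on which all our results rest.

**Lemma 3.1** *For each $\lambda\in(0,1]$ there is $K_0=K_0(\lambda)\ge1$ with the following property. Let $T:C\to CBC(H)$ be $\lambda$-hybrid, and let $p\in F(T)$, $x\in C$ and $a\in Tx$ satisfy $\|a-p\|\ge\|x-p\|$. Put $\delta=D(p)$ and $R=\|a-x\|$. Then*

$$\sup_{b,b'\in Tp}\langle b-b',x-p\rangle\le K_0\delta(\delta+R)\qquad\text{and}\qquad D(x)\le K_0(\delta+R).\tag{3.1}$$

*Proof* The case $x=p$ is trivial. We may assume that $p=0$ and $x=tu$, where $t>0$ and $\|u\|=1$. Put $W=\omega(0)$ and $\Lambda=tW$, so that $\Lambda$ is the supremum in (3.1). The constants $c_1,\dots,c_4\ge1$ below depend only on $\lambda$. The proof has five steps.

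**Step 1** Bound $D(x)$ in terms of $\Lambda$.

Lemma 2.3(ii) with $b=a$ gives $\lambda(\operatorname{diam}Tx)^2\le16(\Lambda+\delta D(x))$. Since $D(x)\le R+\operatorname{diam}Tx$, we have

$$D(x)^2\le2R^2+\frac{32}\lambda\big(\Lambda+\delta D(x)\big).$$

By (2.2), $D(x)\le\frac{32}\lambda(\delta+R+\sqrt\Lambda)$. It therefore suffices to prove the first inequality in (3.1) and then enlarge $K_0$. For this we may assume $\Lambda>\delta^2$, and in particular $W>0$. With $L=R+\sqrt\Lambda$, we then have

$$D(x)\le c_1L,\qquad R\le L,\qquad\Lambda\le L^2.\tag{3.2}$$

**Step 2** Show that

$$D(\mu x)\le c_2\sqrt{\mu\Lambda}\quad\text{whenever}\quad0<\mu\le\frac\lambda{64},\quad\delta^2\le\mu\Lambda,\quad\mu L^2\le\Lambda.\tag{3.3}$$

Write $y=\mu x$, $\Gamma=\Gamma(y,x)$ and $E=2\mu\Lambda+2\delta D(y)$. Let $b$ be the point of $Ty$ nearest to $a$. By Lemma 2.2(i), $\|a-b\|^2\le(1-\mu)^2t^2+\Gamma$. Using (2.1) and $\|a\|\ge t$, we obtain

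$$\begin{aligned}0\le\|b-\mu a\|^2&=(1-\mu)\|b\|^2+\mu\|a-b\|^2-\mu(1-\mu)\|a\|^2\\&\le(1-\mu)(\|b\|^2-\mu^2t^2)+\mu\Gamma.\end{aligned}$$

In particular, $\mu^2t^2-\|b\|^2\le2\mu\Gamma$. The two parts of Lemma 2.3 now give

$$\|b-\mu a\|^2\le E+\mu\Gamma,\qquad\lambda(\operatorname{diam}Ty)^2\le8(E+\mu\Gamma).$$

Consequently,

$$D(y)\le\mu R+\|b-\mu a\|+\operatorname{diam}Ty\le\mu R+4\sqrt{(E+\mu\Gamma)/\lambda}.$$

Put $\rho=\sqrt{\mu\Lambda}$. The conditions on $\mu$ imply $\delta\le\rho$ and $\mu L\le\rho$. Squaring and using (3.2), we get

$$D(y)^2\le2\rho^2+\frac{32}\lambda\Big(2\rho^2+2(1+c_1)\rho D(y)+\mu D(y)^2\Big).$$

Since $32\mu/\lambda\le1/2$, the last term can be absorbed on the left. Then (2.2) gives (3.3).

**Step 3** Follow the values along a chain of scales.

Fix an integer $N\ge2$ with $(1-\lambda)^{N-1}\le\lambda/2$. Let $0<\varepsilon\le\lambda/64$, to be chosen in Step 5, and put

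$$\mu_k=\varepsilon^{2(N+1-k)}\frac\Lambda{L^2},\qquad0\le k\le N.$$

In this step and the next, suppose that

$$\delta^2\le\mu_0\Lambda.\tag{3.4}$$

Let $y_0=0$ and $y_k=\mu_kx$ for $1\le k\le N$. By (3.3) and (3.4),

$$D(y_k)\le c_2\sqrt{\mu_k\Lambda},\qquad0\le k\le N.\tag{3.5}$$

For $k<N$ we have $\mu_k=\varepsilon^2\mu_{k+1}$, and hence

$$\Gamma(y_k,y_{k+1})\le3c_2^2\varepsilon\mu_{k+1}\Lambda,\qquad2\|y_{k+1}-y_k\|\ge\mu_{k+1}t.$$

Write $\gamma_k^\pm=\gamma^\pm(y_k)$ and $\nu=3c_2^2\varepsilon W$. Lemma 2.2(ii) yields

$$\gamma_{k+1}^\pm\le\gamma_k^\pm-\lambda(\gamma_k^+-\gamma_k^-)+\nu,\qquad0\le k<N.\tag{3.6}$$

We have $\gamma_0^-\le0$, $\gamma_0^+\le W$ and $\gamma_0^+-\gamma_0^-=W$. The lower sign in (3.6) thus gives

$$\gamma_k^-\le-\lambda W+k\nu,\qquad1\le k\le N.$$

Put $g_k=\gamma_k^++\lambda W$. The upper sign gives $g_1\le W+\nu$ and

$$g_{k+1}\le(1-\lambda)g_k+\lambda(\gamma_k^-+\lambda W)+\nu\le(1-\lambda)g_k+N\nu,\qquad1\le k<N.$$

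It follows that $g_N\le(1-\lambda)^{N-1}W+N^2\nu$, and so

$$\gamma_N^+\le-\frac\lambda2W+3c_2^2N^2\varepsilon W.\tag{3.7}$$

**Step 4** Show that $\gamma_N^+\ge-c_3\varepsilon W$.

By (3.5), $D(y_N)\le c_2\varepsilon\Lambda/L$. Together with (3.2), this gives

$$\Gamma(y_N,x)+2RD(y_N)\le c_3\varepsilon\Lambda,\qquad c_3=2c_1c_2+c_2^2+2c_2.$$

Put $\tau=(1-\mu_N)t\ge t/2$ and $\zeta=a-x$. Let $y_N+\xi$ be the point of $Ty_N$ nearest to $a$. By Lemma 2.2(i),

$$\tau^2+\Gamma(y_N,x)\ge\|\tau u+\zeta-\xi\|^2\ge\tau^2+\big(2\tau\langle u,\zeta\rangle+R^2\big)-2\tau\gamma_N^+-2RD(y_N).$$

The expression in parentheses equals

$$\frac\tau t(\|a\|^2-t^2)+\Big(1-\frac\tau t\Big)R^2,$$

which is nonnegative. Thus $-2\tau\gamma_N^+\le c_3\varepsilon\Lambda$, and the claim follows.

**Step 5** Conclude.

None of $c_2,c_3,N$ depends on $\varepsilon$. Choose $\varepsilon$, depending only on $\lambda$, with $(3c_2^2N^2+c_3)\varepsilon<\lambda/2$. Since $W>0$, Step 4 then contradicts (3.7). Hence (3.4) is false. With $c_4=\varepsilon^{-N-1}$, this means

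$$\Lambda<c_4\delta(R+\sqrt\Lambda)\le c_4\delta R+\tfrac12c_4^2\delta^2+\tfrac12\Lambda.$$

So $\Lambda\le2c_4\delta R+c_4^2\delta^2$, as required. □

**Theorem 3.2** *Let $T:C\to CBC(H)$ be $\lambda$-hybrid with $0<\lambda\le1$, and put $K_1=4K_0(\lambda)$. For all $p\in F(T)$, $x\in C$ and $a\in Tx$,*

$$\|a-p\|^2\le\|x-p\|^2+K_1D(p)\big(D(p)+\|a-x\|\big).\tag{3.8}$$

*Proof* If $\|a-p\|<\|x-p\|$, there is nothing to prove. Otherwise, insert both estimates (3.1) in Lemma 2.3(i). □

When $F(T)\neq\emptyset$, let $Q$ denote its closed convex hull, and put

$$\delta_T=\inf_{p\in F(T)}D(p).$$

**Theorem 3.3** *For each $\lambda\in(0,1]$ there is $K=K(\lambda)$ such that every $\lambda$-hybrid mapping $T:C\to CBC(H)$ with $F(T)\ne\emptyset$ satisfies:*

(i) $\operatorname{diam}Tq\le K\operatorname{diam}Tp$ *for all $p,q\in F(T)$;*

(ii) $|\langle b-p,q-q'\rangle|\le K\delta_T^2$ *for all $p\in F(T)$, $b\in Tp$ and $q,q'\in Q$;*

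(iii) $D(z)\le K\delta_T$ *for all $z\in C\cap Q$.*

*Proof* For $p,q\in F(T)$, Lemma 3.1 with $x=a=q$ gives

$$D(q)\le K_0D(p),\qquad|\langle b-p,q-p\rangle|\le K_0D(p)^2\quad(b\in Tp).$$

The first inequality proves (i), and shows that $\Delta:=\sup_{F(T)}D\le K_0\delta_T$. The second extends to $q\in Q$ by convexity and continuity. Hence the left side of (ii) is at most $2K_0\Delta^2$.

For $z\in C$, $a\in Tz$ and $q\in F(T)$, Theorem 3.2 gives

$$\|a-z\|^2+2\langle a-z,z-q\rangle\le K_1\Delta(\Delta+\|a-z\|).\tag{3.9}$$

This inequality is affine in $q$, so it holds for all $q\in Q$. If $z\in C\cap Q$, take $q=z$. Then (2.2) gives $D(z)\le(K_1+\sqrt{K_1})\Delta$, which proves (iii). □

**Corollary 3.4** *Under the assumptions of Theorem 3.3, exactly one of the following holds.*

(a) *$\delta_T=0$. Then $T$ satisfies Condition (A), $F(T)$ is convex, and $I-T$ is demiclosed at $0$: if $x_n\in C$, $x_n\rightharpoonup q\in C$, $w_n\in Tx_n$ and $w_n-x_n\to0$, then $q\in F(T)$.*

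(b) *$\delta_T>0$. Then $T$ has no endpoint, and $F(T)$ lies between two parallel hyperplanes at distance at most $2K\delta_T$.*

*Proof* In case (b), choose $p\in F(T)$ and $b\in Tp$ with $\|b-p\|\ge\delta_T/2$, and apply Theorem 3.3(ii).

In case (a), Theorem 3.3(iii) shows that every point of $C\cap Q$ is an endpoint. It remains to prove demiclosedness. For $p\in F(T)$, Lemma 2.3(ii) gives

$$\lambda(\operatorname{diam}Tx_n)^2\le4(\|x_n-p\|^2-\|w_n-p\|^2)\to0.$$

Hence $D(x_n)\to0$, and $h_n=H(Tx_n,Tq)$ is bounded. For $b\in Tq$,

$$d(x_n,Tq)\le\|x_n-b\|\le h_n+D(x_n),\qquad d(q,Tx_n)\le\|x_n-q\|+D(x_n).$$

Now (1.2) gives $h_n^2\le\|x_n-q\|^2+o(1)$. Therefore

$$\|q-b\|^2=\lim_{n\to\infty}\big(\|x_n-b\|^2-\|x_n-q\|^2\big)\le0,$$

so $Tq=\{q\}$. □

The estimates also give an exact statement when $F(T)$ is unbounded.

**Corollary 3.5** *Under the assumptions of Theorem 3.3, let $C$ be closed, and let $u$ be a unit vector with $Q+su\subset Q$ for all $s\ge0$. Then*

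$$T(p+su)=Tp+su\qquad\text{for all }p\in F(T),\ s\ge0.$$

*In particular, if $\dim H<\infty$, then $F(T)$ is either bounded or a union of parallel rays.*

*Proof* By Theorem 3.3(ii) with $q-q'=nu$ and $n\to\infty$, the set $Tp-p$ is orthogonal to $u$. Let $z=p+su\in Q\subset C$. Taking $q=z+nu$ in (3.9) and letting $n\to\infty$ gives $\langle a-z,u\rangle\ge0$ for $a\in Tz$.

Thus $\langle a-b,u\rangle\ge s$ for all $a\in Tz$ and $b\in Tp$. So $\|a-b\|\le s$ is possible only if $a=b+su$. Since $H(Tz,Tp)\le s$ and nearest points exist, $Tz=Tp+su$.

For the last assertion, recall that an unbounded closed convex set in finite dimensions has a recession direction. □

Our proof gives a very large value of $K$. On the real line the best constant can be found.

**Proposition 3.6** *Let $H=\mathbb R$ and $0<\lambda\le1$. The best constant in Theorem 3.3(i) is $(1+\sqrt{1-\lambda^2})/\lambda$. For hybrid mappings it is $2+\sqrt3$.*

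*Proof* Put $\kappa=\sqrt{(1-\lambda)/(1+\lambda)}$, so that the stated constant is $(1+\kappa)/(1-\kappa)$. By Corollary 3.4 we may assume that $T$ has no endpoint. By reflection we may assume $p<q$. Take $u=1$.

For $x\in[p,q]$, the bounds $H(Tx,Tp)\le x-p$ and $H(Tx,Tq)\le q-x$ give

$$\gamma^-(x)\le\gamma^-(p)\le0\le\gamma^+(q)\le\gamma^+(x).$$

Hence $[p,q]\subset F(T)$, and $T$ is nonexpansive there by Lemma 2.3.

Suppose that $\gamma^+(x)=0$ for some $x\in(p,q)$. Then $\gamma^+(q)=0$ and $H(Tx,Tq)=q-x$. Inequality (1.2) forces $d(x,Tq)=q-x$, so $q$ is an endpoint, a contradiction. Likewise $\gamma^-(x)\neq0$. Thus each $x\in(p,q)$ is interior to $Tx$.

By continuity, the last two terms of (1.2) vanish for all pairs sufficiently near such a point. So $T$ is locally $\kappa$-Lipschitz on $(p,q)$, and $h:=H(Tp,Tq)\le\kappa(q-p)$. Since

$$q-p\le\operatorname{diam}Tp+h\qquad\text{and}\qquad\operatorname{diam}Tq\le\operatorname{diam}Tp+2h,$$

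the bound follows.

The mapping $Tx=[-\kappa|x|,\,1+\kappa|x|]$ is $\kappa$-Lipschitz, hence $\lambda$-hybrid. It gives equality at $p=0$ and $q=1/(1-\kappa)$. □

The following examples show the role of the assumptions.

**Example 3.7** (The case $\lambda=0$) On $\mathbb R$, let $Tx$ be the segment joining $0$ and $x$. This mapping is nonexpansive, every point is fixed, and $\operatorname{diam}Tq=|q|$. So Theorem 3.3(i) fails. The nonexpansive mapping $Tx=[x,x+1]$ violates (3.8) for any constant: take $p=0$, $a=x+1$ and $x\to\infty$.

**Example 3.8** (Nonconvex values) For $Tx=\{-x,x\}$ on $\mathbb R$, the numbers $H(Tx,Ty)$, $d(y,Tx)$ and $d(x,Ty)$ all equal $\big||x|-|y|\big|$. So $T$ is hybrid. Every point is fixed, but only $0$ is an endpoint, so Theorem 3.3(i) fails.

Next, let $\rho(x)=\max\{|x|,1\}$ and $Tx=\{1-\rho(x),1+\rho(x)\}$. Then $h:=H(Tx,Ty)=|\rho(x)-\rho(y)|$. Suppose that $\rho(x)>\rho(y)$. We have

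$$|x-y|+d(y,Tx)+d(x,Ty)\ge h+\big(|x-y|+|x-1|-|y-1|\big).$$

The expression in parentheses equals $2x-2\max\{y,1\}$ if $x>1$, and $2|x|+2\min\{y,1\}$ if $x<-1$. In both cases it is at least $2h$. The Cauchy–Schwarz inequality now gives (1.1). Here $T0=\{0,2\}$ and $x+1\in Tx$ for $x\ge1$, so (3.8) fails for any constant.

**Example 3.9** Theorem 3.3(iii) bounds the displacement of points of $Q$, but these points need not be close to $F(T)$. Let $0<\lambda<1$, and let $g:\mathbb R\to\mathbb R^m$ be $\ell$-Lipschitz. Choose $0<\varepsilon\le1/2$ with $\varepsilon\ell^2\le1-\lambda$. On $\mathbb R^m\times\mathbb R$ define

$$T(v,w)=\{v+\xi\}\times[0,1],\qquad\xi=\varepsilon(g(w)-v).$$

For two points $(v,w)$ and $(v',w')$, put $V=v-v'$ and $\Xi=\xi-\xi'$. Then

$$\begin{aligned}&(1+\lambda)\|V+\Xi\|^2-(1-\lambda)\|V\|^2-\lambda\|V+\xi\|^2-\lambda\|V-\xi'\|^2\\&\qquad\le2\langle V,\Xi\rangle+2\|\Xi\|^2\le2\langle g(w)-g(w'),\Xi\rangle-\varepsilon^{-1}\|\Xi\|^2\le(1-\lambda)|w-w'|^2.\end{aligned}$$

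So $T$ is $\lambda$-hybrid. All its values have diameter $1$, while $F(T)=\{(g(w),w):0\le w\le1\}$ is an arbitrary Lipschitz graph.

## 4 Applications

In this section, $T:H\to CBC(H)$ is $\lambda$-hybrid with $0<\lambda\le1$, the operators $A,B$ are as in Sect. 1, and $S\ne\emptyset$. Condition (A) is not assumed. We suppose that, for some $\sigma\in(0,1/2]$ and all $n\geq1$,

$$\sigma\le\alpha_n\le1-\sigma,\qquad0\le\beta_n\le1-\sigma,\qquad\sigma\le\frac{r_n}{2\alpha}\le1-\sigma,\qquad\theta_n\ge0.$$

The points $x_0,x_1$ and the selections $w_n\in Ty_n$ in (1.3) are arbitrary. Define the residual $e_n\ge0$ by

$$e_n^2=\|w_n-y_n\|^2+\|G_{r_n}z_n-z_n\|^2.$$

**Lemma 4.1** *There is $K_2=K_2(\lambda,\sigma)$ such that, for all $p\in S$ and $n\ge1$,*

$$\|v_n-p\|^2+\frac{\sigma^2}2e_n^2\le\|y_n-p\|^2+K_2^2\delta_T^2.$$

*Proof* Put $f=\|w_n-y_n\|$. By (2.1) and Theorem 3.2,

$$\begin{aligned}\|z_n-p\|^2&\le\|y_n-p\|^2+K_1D(p)(D(p)+f)-\sigma^2f^2\\&\le\|y_n-p\|^2+\Big(K_1+\frac{K_1^2}{2\sigma^2}\Big)D(p)^2-\frac{\sigma^2}2f^2.\end{aligned}$$

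By Lemma 2.1(i), $\|v_n-p\|^2\le\|z_n-p\|^2-\sigma^2\|G_{r_n}z_n-z_n\|^2$. Finally, $D(p)\le K\delta_T$ by Theorem 3.3. □

### 4.1 Inertial forward–backward method

**Theorem 4.2** *Under the assumptions of this section, let $x_{n+1}=v_n$ in (1.3), and suppose that $\Theta=\sum_{n\ge1}\theta_n\|x_n-x_{n-1}\|<\infty$. Then, for every $n\ge1$,*

$$\Big(\frac1n\sum_{k=1}^ne_k^2\Big)^{1/2}\le\frac{\sqrt2}\sigma\Big(K_2\delta_T+\frac{d(x_1,S)+\Theta}{\sqrt n}\Big).$$

*Proof* Fix $p\in S$. Put $t_n=\theta_n\|x_n-x_{n-1}\|$ and

$$X_n=\Big(\|x_n-p\|^2+\frac{\sigma^2}2\sum_{k<n}e_k^2\Big)^{1/2}.$$

Lemma 4.1 gives $X_{n+1}^2\le(X_n+t_n)^2+K_2^2\delta_T^2$. By induction and the triangle inequality in $\mathbb R^2$,

$$X_{n+1}\le\|x_1-p\|+\sum_{k=1}^nt_k+K_2\delta_T\sqrt n.$$

Divide by $\sqrt n$ and take the infimum over $p\in S$. □

**Example 4.3** Let $A=B=0$ and $\theta_n=0$. For the constant mapping $Tx=[-\delta,\delta]$ on $\mathbb R$, we have $\delta_T=\delta$, and we can always choose $w_n$ with $e_n\ge\delta$. So the order $\delta_T$ in Theorem 4.2 is optimal.

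No such bound holds for nonexpansive mappings. Let $\varrho>\delta>0$, and choose $\varphi\in(0,\pi)$ with $\cos(\varphi/2)=1-\delta/(2\varrho)$. Let $U_\varphi$ be the rotation of $\mathbb R^2$ through $\varphi$, and let $Tx$ be the closed disc of radius $\delta$ about $U_\varphi x$. Then $T$ is nonexpansive and $\delta_T=\delta$. Take $\alpha_n=1/2$, $\|x_1\|=\varrho$ and

$$w_n=U_\varphi x_n+(\delta/\varrho)U_{\varphi/2}x_n.$$

Then $x_{n+1}=U_{\varphi/2}x_n$, and

$$e_n=4\varrho\sin(\varphi/4)=2\sqrt{\delta\varrho}\qquad\text{for all }n.$$

The ratio $e_n/\delta_T$ is unbounded as $\varrho\to\infty$.

### 4.2 Shrinking projection method

**Theorem 4.4** *Under the assumptions of this section, let $\{\theta_n\}$ be bounded and let $\eta\ge K_2\delta_T$. Put $C_1=H$, and complete (1.3) by*

$$C_{n+1}=\Big\{z\in C_n:\|v_n-z\|^2+\frac{\sigma^2}2e_n^2\le\|y_n-z\|^2+\eta^2\Big\},\qquad x_{n+1}=P_{C_{n+1}}x_1,$$

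*where $P$ denotes the metric projection. Then $\{x_n\}$ is well defined and converges strongly to a point $q$. With $r=2\alpha\sigma$,*

$$\|q-x_1\|\le d(x_1,S),\qquad d(q,Tq)\le\frac{6\eta}\sigma,\qquad\|q-G_rq\|\le\frac{6\eta}\sigma.$$

*Proof* **Step 1** Show that $\{x_n\}$ converges. This is the argument of Takahashi et al. (2008).

The inequality defining $C_{n+1}$ is affine in $z$. So each $C_n$ is closed and convex, and it contains $S$ by Lemma 4.1. Hence $\|x_n-x_1\|$ is nondecreasing and at most $d(x_1,S)$. For $m>n$,

$$\|x_m-x_n\|^2\le\|x_m-x_1\|^2-\|x_n-x_1\|^2.$$

Thus $x_n\to q$ with $\|q-x_1\|\le d(x_1,S)$, and also $y_n\to q$.

**Step 2** Estimate the residuals at $q$.

Since $x_{n+1}\in C_{n+1}$, we have $R:=\limsup_ne_n\le\sqrt2\,\eta/\sigma$. Put $\rho=d(q,Tq)$. By (1.2),

$$\limsup_{n\to\infty}H(Ty_n,Tq)^2\le\frac\lambda{1+\lambda}(R^2+\rho^2)\le\frac{R^2+\rho^2}2.$$

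As $\rho\le\|q-w_n\|+H(Ty_n,Tq)$, we obtain $\rho\le R+\sqrt{(R^2+\rho^2)/2}$. This implies $\rho\le4R$. By Lemma 2.1,

$$\|q-G_rq\|\le2\|q-z_n\|+2\|z_n-G_{r_n}z_n\|\le2\|q-y_n\|+4e_n.$$

So $\|q-G_rq\|\le4R$ as well. Since $4\sqrt2<6$, the proof is complete. □

**Remark 4.5** Suppose that $T$ has even one endpoint. Then we may take $\eta=0$ in Theorem 4.4, and the limit is $P_Sx_1$. Moreover, Lemma 2.3 and Corollary 3.4 show that $T$ meets all the requirements on the mapping in Theorems 3.3 and 3.4 of Cholamjiak et al. (2018). For convex values, their weak convergence theorem for hybrid mappings therefore needs no compactness, and Condition (A) need only be checked at one fixed point.

## 5 Conclusion

For $\lambda$-hybrid mappings with closed bounded convex values, $0<\lambda\le1$, and at least one fixed point, the single number $\delta_T$ measures the failure of Condition (A) on the whole fixed point set. Under the assumptions of Sect. 4, the same number controls the limiting residuals of two inertial splitting methods, independently of the starting points. When $\delta_T>0$, these results give approximate solutions only.

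We have not determined the best constant in Theorem 3.3(i) in dimension greater than one. The example in Proposition 3.6 shows that it is at least $(1+\sqrt{1-\lambda^2})/\lambda$.

## References

Alvarez F, Attouch H (2001) An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping. Set-Valued Anal 9:3–11

Aoyama K, Iemoto S, Kohsaka F, Takahashi W (2010) Fixed point and ergodic theorems for λ-hybrid mappings in Hilbert spaces. J Nonlinear Convex Anal 11:335–343

Cholamjiak P, Cholamjiak W (2016) Fixed point theorems for hybrid multivalued mappings in Hilbert spaces. J Fixed Point Theory Appl 18:673–688

Cholamjiak W, Pholasa N, Suantai S (2018) A modified inertial shrinking projection method for solving inclusion problems and quasi-nonexpansive multivalued mappings. Comp Appl Math 37:5750–5774

Hacıoğlu E, Karakaya V (2016) Existence and convergence theorems for multivalued generalized hybrid mappings in CAT(κ)-spaces. arXiv:1607.06078

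Kohsaka F, Takahashi W (2008) Fixed point theorems for a class of nonlinear mappings related to maximal monotone operators in Banach spaces. Arch Math (Basel) 91:166–177

Lerkchaiyaphum K, Phuengrattana W (2017) Proximal point algorithms for numerical reckoning fixed points of hybrid-type multivalued mappings in Hilbert spaces. Khayyam J Math 3:81–89

López G, Martín-Márquez V, Wang F, Xu HK (2012) Forward–backward splitting methods for accretive operators in Banach spaces. Abstr Appl Anal 2012:109236

Panyanak B (2015) Endpoints of multivalued nonexpansive mappings in geodesic spaces. Fixed Point Theory Appl 2015:147

Rus IA (2003) Strict fixed point theory. Fixed Point Theory 4:177–183

Takahashi W (2010) Fixed point theorems for new nonlinear mappings in a Hilbert space. J Nonlinear Convex Anal 11:79–88

Takahashi W, Takeuchi Y, Kubota R (2008) Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces. J Math Anal Appl 341:276–286
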